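# Conditions for Galerkin reduced-order models to inherit the critical time step in symmetric linearized structural dynamics

Claude

*Autonomous unpublished manuscript*

Bach, Song, Erhart and Duddeck proved that Galerkin projection cannot lower the critical time step of a linearized structural model, provided that the damping is of Rayleigh type and the integrator is the central difference method. This paper removes the Rayleigh assumption and characterizes the integrators for which the conclusion then holds. We consider symmetric positive definite mass, damping and stiffness matrices, and any linear constant-step multistep or multistage scheme that is stable for small steps. The conclusion holds if and only if the critical time step is governed by finitely many linear matrix inequalities which occur as diagonal blocks of the characteristic matrix on the unit circle. We next prove the conclusion, with an exact formula for the time step, for the central difference method and for explicit schemes of orders 2, 3 and every multiple of 4. Here damping and stiffness need only be symmetric and positive semi-definite. Finally, we show that the conclusion fails for every consistent explicit Runge–Kutta method. For the classical fourth-order method and $m$ degrees of freedom, the worst possible loss is a factor of exact order $m$.

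## 1. INTRODUCTION

Explicitly integrated reduced-order models (ROMs) often tolerate larger time steps than the full-order model (FOM) from which they derive [1, 2]. Bach et al. [3] turned this observation into a theorem: for the central difference method with non-negative Rayleigh damping, every Galerkin ROM satisfies

$$\Delta t_{\rm crit}^{ROM}\ \ge\ \Delta t_{\rm crit}^{FOM}. \tag{1}$$

Their proof decouples the equations into modes, and they suggest on numerical grounds that other damping matrices might be allowed. Plana-Riu et al. [4] recently obtained a counterpart for incompressible flow with explicit Runge–Kutta methods, working with Bendixson's bounds on the spectrum. Discrete dampers, absorbing boundaries and assemblies of different materials all produce damping that cannot be decoupled. To our knowledge, it has not been determined which integrators satisfy (1) for the exact critical time steps of such systems.

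The central result of this paper, Theorem 1, answers this question for symmetric positive definite systems and all linear constant-step schemes that are stable for small steps. Inequality (1) holds for every system and every basis exactly when the critical time step is determined by finitely many Hermitian blocks of the characteristic matrix. In particular, a fixed finite subset of the unit circle must then contain an eigenvalue of every system at its critical step. For schemes with one unknown vector per time level, the criterion reduces to a test on the scalar oscillator.

Theorem 2 proves (1) for all symmetric positive semi-definite damping and stiffness matrices, for the central difference method and for explicit relatives of arbitrarily high order. It contains the main theorem of [3] as a special case. In the other direction, no consistent explicit Runge–Kutta method satisfies (1) in general. Theorem 3 measures the failure: projection can enlarge the spectral radius of a positive definite system with $m$ degrees of freedom by a factor approaching $\cot(\pi/4m)$, and by no more.

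Several ingredients have precedents. For the central difference method itself, the sufficiency of the matrix inequality in Theorem 2 is a classical energy estimate [5]. Replacing non-commuting matrices by their Rayleigh quotients is also a standard device [6, 7]. The closest relatives of Theorem 1 lie in the theory of matrix convex sets. Helton and McCullough [8] showed that convex sets defined by a noncommutative polynomial are given by linear matrix inequalities. Helton, Klep, McCullough and Volčič [9] showed that a convex invertibility set of a single pencil is determined by the Hermitian blocks of that pencil. Our separation step follows [9–11]. Stability, however, involves a whole circle of pencils, and our task is to show that finitely many points of this circle suffice.

**Notation.**
The time step is $h=\Delta t$. The conjugate transpose is $(\cdot)^*$, and $\succ0$ and $\succeq0$ denote positive definiteness and semi-definiteness. A *pencil* is a triple $B=(B_0,B_1,B_2)$ of square matrices of equal size. For another such triple $X$, we put $B(X)=\sum_{i}B_i\otimes X_i$. The operations $X\oplus Y$ and $V^*XV$ act on each entry of a triple. The *components* of $v=\sum_je_j\otimes v_j$ are the vectors $v_j$. A *basis* is a matrix of full column rank.

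## 2. TIME INTEGRATION OF THE LINEARIZED EQUATIONS

### 2.1. General linear schemes

As in [3], the equations of motion are linearized about a fixed state:

$$M\ddot x+C\dot x+Kx=f. \tag{2}$$

For the stability analysis we set $f=0$. A *scheme* is a recurrence

$$\sum_{j=0}^{d}\left(A_{0j}\otimes M+hA_{1j}\otimes C+h^2A_{2j}\otimes K\right)y^{n+j}=0, \tag{3}$$

where $d\ge1$ and the real $s\times s$ matrices $A_{ij}$ do not depend on $h$ or on the model. The vector $y^n$ collects $s$ unknown vectors. These may be displacements, velocities scaled by $h$, accelerations scaled by $h^2$, or stage values.

A method has this form whenever it consists of the equation of motion, imposed on linear combinations of the unknowns, and of linear update formulas with scalar coefficients. The latter are multiplied by $M$. This covers the Newmark, generalized-$\alpha$, linear multistep, Runge–Kutta and Runge–Kutta–Nyström methods, whether explicit or implicit. Stage values are placed at the newest time level and contribute only zero eigenvalues.

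The Galerkin ROM with basis $V$ has the matrices $V^TMV$, $V^TCV$, $V^TKV$ and is integrated by the same scheme.

### 2.2. Central difference method and its higher-order relatives

Let $\ell(w)=-\log(1-w)$. The Adams–Bashforth and Störmer coefficients [12] are defined by

$$\gamma(w)=\frac{w}{(1-w)\ell(w)}=\sum_{j\ge0}\gamma_jw^j,\qquad \sigma(w)=\frac{w^2}{(1-w)\ell(w)^2}=\sum_{j\ge0}\sigma_jw^j .$$

Their first values are

$$\gamma_j=1,\tfrac12,\tfrac5{12},\tfrac38,\dots,\qquad \sigma_j=1,0,\tfrac1{12},\tfrac1{12},\tfrac{19}{240},\tfrac3{40},\tfrac{863}{12096},\tfrac{275}{4032},\dots$$

Let $\Gamma_p$ and $S_p$ be the truncations of $\gamma$ and $\sigma$ to degrees less than $p$. With $\nabla x^n=x^n-x^{n-1}$, consider the explicit scheme

$$M\nabla^2x^{n+1}+hC\,\nabla\Gamma_p(\nabla)x^n+h^2K\,S_p(\nabla)x^n=h^2S_p(\nabla)f^n. \tag{4}$$

Since $h\,\frac{d}{dt}=\ell(\nabla)$ on polynomials, (4) results from applying $h^2\sigma(\nabla)$ to (2) and dropping terms of size $O(h^{p+2})$. It therefore has order $p$ for (2). It is of the form (3) with $s=1$ and $d=p+1$. The case $p=1$ is the central difference method with lagged velocity analyzed in [3].

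## 3. LINEAR STABILITY AND THE CRITICAL TIME STEP

A *system* of size $m$ is a triple $X=(M,C,K)$ of Hermitian positive definite $m\times m$ matrices. The systems of interest are real, and complex ones serve only as a tool. We write

$$X[h]=(M,hC,h^2K),\qquad A_i(\zeta)=\sum_{j=0}^dA_{ij}\zeta^j,\qquad L(\zeta,X)=\sum_{i=0}^2A_i(\zeta)\otimes X_i .$$

The eigenvalues of the amplification matrix of (3) are the roots of $\det L(\cdot,X[h])$.

**Definition.** *(Critical time step)*
A system $X$ of size $m$ is *stable* if $\det L(\cdot,X)$ has the full degree $dsm$ and all its roots lie in $|\zeta|<1$. Its critical time step is

$$\tau(X)=\sup\{h\ge0:\ X[t]\text{ is stable for all }0<t<h\}\in[0,\infty].$$

The degree condition says that (3) can be solved for $y^{n+d}$. The stable systems of a given size form an open set.

**Definition.** *(Admissibility and inheritance)*
A scheme is *admissible* if $\tau(X)>0$ for every real system $X$. It has the *inheritance property* if $\tau(V^TXV)\ge\tau(X)$ for every real system $X$ and every real basis $V$.

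The scheme is assumed admissible from here to the end of Section 5.

**Lemma 1.** *(Elementary properties)*

(a) *$\tau(X\oplus Y)=\min(\tau(X),\tau(Y))$ and $\tau(X[h])=\tau(X)/h$. If $V$ is invertible, then $\tau(V^*XV)=\tau(X)$.*

(b) *Admissibility extends to complex systems. The inheritance property, if it holds, extends to complex systems and bases.*

(c) *If $\tau(X)<\infty$, then $L(\zeta,X[\tau(X)])$ is singular for some $\zeta$ with $|\zeta|=1$.*

(d) *If $X$ is real and $\tau(X)<\infty$, there is a real basis $V$ with at most $2s$ columns such that $\tau(V^TXV)\le\tau(X)$.*

*Proof.* Part (a) follows from the definitions.

(b) For a complex matrix $Z$, put $Z^{\mathbb R}=\begin{pmatrix}\operatorname{Re}Z&-\operatorname{Im}Z\\ \operatorname{Im}Z&\operatorname{Re}Z\end{pmatrix}$, with entrywise real and imaginary parts. The real system $X^{\mathbb R}$ is unitarily congruent to $X\oplus\bar X$. Since the scheme is real, $\tau(\bar X)=\tau(X)$, so $\tau(X^{\mathbb R})=\tau(X)$. Moreover, $(V^*XV)^{\mathbb R}=(V^{\mathbb R})^TX^{\mathbb R}V^{\mathbb R}$.

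(c) Let $h=\tau(X)$. By openness, $X[h]$ is not stable. Let $t\uparrow h$ along a sequence on which the roots of $\det L(\cdot,X[t])$ converge. The limit polynomial either vanishes identically, or has full degree and all roots in $|\zeta|\le1$. In both cases it vanishes somewhere on the unit circle.

(d) Take a kernel vector $v\neq0$ from (c). Let the columns of $V$ span the real and imaginary parts of its components. Then $v=(I\otimes V)v'$ and $L(\zeta,(V^TXV)[h])v'=0$, so $(V^TXV)[h]$ is not stable. □

## 4. AUXILIARY RESULTS FOR HERMITIAN PENCILS

### 4.1. Hermitian factors of a scheme

**Definition.** *(Hermitian factor)*
A pencil $\Lambda$ of Hermitian matrices is a *Hermitian factor* of the scheme at a point $\zeta$, $|\zeta|=1$, if the following two conditions hold.

- There are invertible complex matrices $P,Q$ such that the three matrices $PA_i(\zeta)Q$ are block upper triangular for a common partition, with $\Lambda_i$ in the same diagonal position. The partition may consist of a single block.
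- For every system $X$, one has $\Lambda(X[h])\succ0$ for all sufficiently small $h>0$.

For such a factor, let $\tau_\Lambda(X)\in(0,\infty]$ be the first $h>0$ at which the linear matrix inequality

$$\Lambda_0\otimes M+h\,\Lambda_1\otimes C+h^2\Lambda_2\otimes K\succ0 \tag{5}$$

fails. Equivalently, $\tau_\Lambda(X)$ is the smallest positive root of $\det\Lambda(X[h])$, or $\infty$ if there is none.

If $\Lambda(X[h])$ is singular, then so is $L(\zeta,X[h])$. Also, $\Lambda(V^*XV)=(I\otimes V)^*\Lambda(X)(I\otimes V)$. Hence every Hermitian factor satisfies

$$\tau(X)\le\tau_\Lambda(X)\le\tau_\Lambda(V^*XV). \tag{6}$$

**Lemma 2.** *(Finiteness)*
*Fix $m$. As $\Lambda$ ranges over all Hermitian factors at all points of the unit circle, only finitely many polynomials $X\mapsto\det\Lambda(X)$ on Hermitian triples of size $m$ occur, up to non-zero constant multiples.*

*Proof.* Let $N=dsm$. Regard $\chi(\zeta,X)=\det L(\zeta,X)$ as a complex polynomial in $\zeta$ and the $3m^2$ real coordinates of $X$. Put $\chi^\#(\zeta,X)=\zeta^N\bar\chi(1/\zeta,X)$, where the bar conjugates the coefficients. Let $\operatorname{Res}(X)$ be the Sylvester resultant of $\chi$ and $\chi^\#$ in $\zeta$, both taken with formal degree $N$. Then

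$$\operatorname{Res}=a\chi+b\chi^\#$$

for some polynomials $a,b$ in $(\zeta,X)$.

By admissibility, a stable $X$ of size $m$ exists. For this $X$, the polynomial $\chi$ has $N$ roots in the open unit disc, where $\chi^\#$ has none. Thus $\operatorname{Res}$ is not the zero polynomial.

Let $\Lambda$ be a Hermitian factor at $\zeta_0$. By the block triangular form, $\det\Lambda(X)$ divides $\chi(\zeta_0,X)$. It has real coefficients, so it also divides $\bar\chi(\bar\zeta_0,X)=\zeta_0^{-N}\chi^\#(\zeta_0,X)$. It therefore divides $\operatorname{Res}$, which has only finitely many divisors up to constants. □

### 4.2. Generic Hermitian triples

Call a Hermitian triple $X$ of size $m$ *expanding* if

$$\dim(X_0\mathcal U+X_1\mathcal U+X_2\mathcal U)\ge2\dim\mathcal U$$

for every subspace $\mathcal U\subset\mathbb C^m$ of dimension at most $s$. If $X$ is expanding, so is $X[h]$ for every $h>0$.

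**Lemma 3.** *(Density of expanding triples)*
*If $m\ge9s^2$, the expanding triples are dense among the Hermitian triples of size $m$.*

*Proof.* If $X$ is not expanding, then for some $1\le r\le s$ all three matrices map an $r$-dimensional subspace $\mathcal U$ into a $(2r-1)$-dimensional subspace $\mathcal W$. The pairs $(\mathcal U,\mathcal W)$ form a real algebraic manifold of dimension at most $2m(3r-1)$.

Fix a pair, and take an orthonormal basis adapted to $\mathcal U\subset\mathcal U+\mathcal W$. The off-diagonal block of each $X_i$ that maps $\mathcal U$ to $(\mathcal U+\mathcal W)^\perp$ must vanish. This imposes at least $6r(m-3r+1)$ independent real linear conditions on $X$. By the dimension theory of semialgebraic sets [13], the triples concerned form a semialgebraic set of dimension at most

$$3m^2-6r(m-3r+1)+2m(3r-1)=3m^2-2m+18r^2-6r<3m^2 .$$

The union of these $s$ sets has empty interior. □

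## 5. STABILITY ANALYSIS OF GALERKIN MODELS FOR GENERAL SCHEMES

### 5.1. Motivation

By (6), a scheme has the inheritance property if its critical time step is given by inequalities of the form (5). The difficulty is the converse, since the characteristic matrix is usually not Hermitian and eigenvalues can reach the unit circle anywhere.

Sections 5.2 and 5.3 assume the inheritance property and construct Hermitian factors from it. Let $\mathcal D$ be the set of complex systems of all sizes with $\tau>1$. Its members are stable. By Lemma 1, it contains systems of every size and is closed under direct sums and Galerkin projections.

### 5.2. Convexity and separation

**Lemma 4.** *(Convexity and semicontinuity)*
*If $X$ is a convex combination of systems $Y^1,\dots,Y^q$, then $\tau(X)\ge\min_j\tau(Y^j)$. In each size, $\tau$ and all $\tau_\Lambda$ are lower semicontinuous. In particular, $\mathcal D$ is open in each size.*

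*Proof.* The combination $\sum_ja_jY^j$ is the projection of $\bigoplus_jY^j$ with the basis obtained by stacking the blocks $\sqrt{a_j}\,I$. This proves the first claim.

Let $0<h<\tau(X)$. The system $X$ is interior to a simplex whose vertices are systems. Hence $\tau>h_0$ near $X$ for some $h_0\in(0,h)$. The compact arc $\{X[t]:h_0\le t\le h\}$ lies in the open set of stable systems, and so does the corresponding arc of every system close to $X$. Thus $\tau\ge h$ near $X$. Since $\tau_\Lambda\ge\tau$, the same argument applies to $\tau_\Lambda$, with the open condition (5) in place of stability. □

The next lemma is a separation argument of the kind used in [9–11].

**Lemma 5.** *(Separation)*
*Let $B$ be a complex pencil of size $r$ such that $B(Y)$ is invertible for all $Y\in\mathcal D$. Then there are a matrix $T$ and a unitary matrix $U$ such that the matrices $H_i=\frac12\left(TB_i+(TB_i)^*\right)$ satisfy*

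$$U^*H_iU=\operatorname{diag}(0,\Lambda_i),\qquad i=0,1,2,$$

*where $\Lambda$ has size at least one and $\Lambda(Y)\succ0$ for all $Y\in\mathcal D$. The zero block may be absent.*

*Proof.* For $Y\in\mathcal D$ and $v\ne0$, let $z=B(Y)v$, and define the $r\times r$ matrix $\Phi(Y,v)$ by $\Phi_{lj}=v_j^*z_l$. The set $\mathcal K$ of all such matrices is convex, because $\mathcal D$ is closed under direct sums and $v$ may be scaled.

Suppose that $\Phi(Y,v)=0$. Let $V$ be a basis of the span of the $v_j$, and write $v=(I\otimes V)v'$. Then $B(V^*YV)v'=(I\otimes V)^*z=0$. This is impossible, since $V^*YV\in\mathcal D$. Hence $0\notin\mathcal K$.

Disjoint non-empty convex sets in finite dimension can be properly separated [14, Theorem 11.3]. There is therefore a $T$ for which $\operatorname{Re}\operatorname{tr}(T\Phi)$ is non-negative on $\mathcal K$ and not identically zero there. Since $\operatorname{Re}\operatorname{tr}(T\Phi(Y,v))=v^*H(Y)v$, the pencil $H$ is non-zero and $H(Y)\succeq0$ on $\mathcal D$. Choose $U$ to split off the common kernel of the $H_i$. The remaining blocks $\Lambda_i$ then have no common kernel.

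Suppose that $\Lambda(Y)u=0$ for some $Y\in\mathcal D$. The linear function $Y'\mapsto u^*\Lambda(Y')u$ is non-negative near $Y$ and zero at $Y$, so it vanishes identically. Semi-definiteness gives $\Lambda(Y')u=0$ near $Y$, and linearity extends this to all Hermitian triples of that size. In particular $(\Lambda_i\otimes I)u=0$ for each $i$, so $u=0$. □

### 5.3. Critical time step of an expanding system

**Lemma 6.** *(Existence of a critical factor)*
*If $X$ is an expanding system with $\tau(X)<\infty$, then $\tau(X)=\tau_\Lambda(X)$ for some Hermitian factor $\Lambda$.*

*Proof.* Put $Z=X[\tau(X)]$. By Lemma 1(c), $L(\zeta,Z)v=0$ for some $v\ne0$ and $|\zeta|=1$. Abbreviate $A_i=A_i(\zeta)$. Write $v=(Q_1\otimes I)u$, where $Q_1\in\mathbb C^{s\times r}$ has rank $r$ and the components $u_1,\dots,u_r$ are linearly independent. Consider the space of linear relations

$$\mathcal R=\Big\{(a_{ij})\in\mathbb C^{3r}:\ \sum_{i=0}^2\sum_{j=1}^ra_{ij}Z_iu_j=0\Big\}.$$

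Since $Z$ is expanding, $\dim\mathcal R\le3r-2r=r$.

The rows of $[A_0Q_1,\,A_1Q_1,\,A_2Q_1]$ belong to $\mathcal R$. Since a stable system of size one exists, some linear combination of the $A_i$ is invertible, and so this matrix has rank at least $r$. Hence $\dim\mathcal R=r$, and there is an invertible $P$ with

$$PA_iQ_1=\begin{pmatrix}B_i\\0\end{pmatrix},$$

where the rows of $[B_0,B_1,B_2]$ form a basis of $\mathcal R$. Complete $Q_1$ to an invertible $Q$ by appending columns. The matrices $PA_iQ$ are block upper triangular with leading blocks $B_i$. It follows that $B(Y)$ is invertible for all $Y\in\mathcal D$. Moreover, $B(Z)u=0$.

Take $T,U,H,\Lambda$ from Lemma 5. Since $X[t]\in\mathcal D$ for $0<t<\tau(X)$, we have $H(Z)\succeq0$. Also,

$$u^*H(Z)u=\operatorname{Re}\,u^*(T\otimes I)B(Z)u=0 .$$

Therefore $H(Z)u=0$. This says that the rows of $[H_0,H_1,H_2]$ belong to $\mathcal R$. Consequently $H_i=FB_i$ for a single matrix $F$ and all $i$.

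Let $F_2$ consist of the last rows of $U^*F$, as many as the size of $\Lambda$. Then $F_2B_iU=[0,\Lambda_i]$. The matrix $F_2$ has full row rank, because $\Lambda(Y)$ is invertible for $Y\in\mathcal D$ of size one. Complete it to an invertible matrix $F'$ with $F_2$ as its last rows. Then

$$F'B_iU=\begin{pmatrix}*&*\\0&\Lambda_i\end{pmatrix}.$$

Together with the triangular form of $PA_iQ$, this gives the first condition in the definition of a Hermitian factor. The second holds because $Y[h]\in\mathcal D$ for every system $Y$ and all small $h>0$.

Finally, all components of $(U^*\otimes I)u$ are non-zero, since the $u_j$ are independent. Thus $H(Z)u=0$ shows that $\Lambda(Z)$ is singular, so $\tau_\Lambda(X)\le\tau(X)$. The reverse inequality is (6). □

### 5.4. Characterization theorem

The preceding lemmas combine to give the central result. The inheritance property is no longer assumed.

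**Theorem 1.** *(Schemes whose critical time step is inherited by all Galerkin ROMs)*
*For an admissible scheme (3), the following statements are equivalent.*

(i) *$\Delta t^{ROM}_{\rm crit}\ge\Delta t^{FOM}_{\rm crit}$ for all real symmetric positive definite $M,C,K$ of any size and every real basis $V$.*

(ii) *There are finitely many Hermitian factors $\Lambda^1,\dots,\Lambda^J$, depending only on the scheme, such that every real system satisfies*

$$\tau(X)=\min_{1\le j\le J}\tau_{\Lambda^j}(X). \tag{7}$$

(iii) *There are finitely many Hermitian factors such that (7) holds for all real systems of size at most $2s$.*

*The case $J=0$, with an infinite minimum, is that of an unconditionally stable scheme.*

*Proof.* For a finite family of factors, write $\tau_*$ for the right-hand side of (7). It satisfies both inequalities in (6).

(ii) ⇒ (i). This is the second inequality in (6).

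(iii) ⇒ (ii). If $\tau(X)=\infty$, then (7) follows from (6). Otherwise, the basis from Lemma 1(d) gives

$$\tau(X)\ge\tau(V^TXV)=\tau_*(V^TXV)\ge\tau_*(X)\ge\tau(X).$$

(i) ⇒ (iii). Fix a multiple $m$ of $(2s)!$ with $m\ge9s^2$. In size $m$, the function $\tau_\Lambda$ is determined by the polynomial $\det\Lambda(X)$. By Lemma 2, finitely many factors $\Lambda^1,\dots,\Lambda^J$ represent all these functions. By Lemma 6 and (6), $\tau=\tau_*$ on the expanding systems of size $m$.

Let $X$ be any system of size $m$, and let $h<\tau_*(X)$. By Lemma 4, $\tau_*>h$ in a neighbourhood of $X$. Choose a simplex in this neighbourhood with $X$ in its interior. By Lemma 3, a small perturbation makes all its vertices expanding while keeping $X$ inside. Then $\tau>h$ at the vertices, and Lemma 4 gives $\tau(X)>h$. Hence $\tau=\tau_*$ on all systems of size $m$.

If $X$ has size at most $2s$, a direct sum of copies of $X$ has size $m$ and the same values of $\tau$ and $\tau_*$. This proves (iii). □

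**Corollary 1.** *If an admissible scheme has the inheritance property, there is a finite subset $\mathcal Z$ of the unit circle such that, for every real system with $\tau(X)<\infty$, the matrix $L(\zeta,X[\tau(X)])$ is singular for some $\zeta\in\mathcal Z$.*

*Proof.* Take one point at which each of the factors in (7) occurs. □

**Corollary 2.** *Let an admissible scheme have $s=1$. Call a point $\zeta$ of the unit circle aligned if $A_0(\zeta),A_1(\zeta),A_2(\zeta)$ are real multiples of one complex number. The points $\pm1$ are always aligned. The scheme has the inheritance property if and only if, for every system $x$ of size one with $\tau(x)<\infty$, the polynomial $L(\cdot,x[\tau(x)])$ vanishes at an aligned point.*

*Proof.* By admissibility, the three numbers $A_i(\zeta)$ never vanish together on the circle. At an aligned point, dividing them by the first non-zero one gives a Hermitian factor. No other point carries a factor, so necessity follows from Theorem 1.

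For sufficiency, let $\tilde X=V^TXV$ have $\tau(\tilde X)<\infty$. Take a kernel vector $v$ from Lemma 1(c), and put $x=v^*\tilde Xv$. Then $\tau(x)\le\tau(\tilde X)$. The hypothesis gives a factor with $\tau_\Lambda(x)\le\tau(x)$. By (6), $\tau(X)\le\tau_\Lambda(X)\le\tau_\Lambda(x)\le\tau(\tilde X)$. □

## 6. STABILITY TIME STEP OF EXPLICIT SCHEMES WITH NON-RAYLEIGH DAMPING

This section treats the schemes (4) for

$$p\in\{1,2,3\}\cup\{4,8,12,\dots\}. \tag{8}$$

No claim is made for other values of $p$. Put $\beta_p=2\Gamma_p(2)$ and $\kappa_p=S_p(2)$. The first values are:

| $p$ | 1 | 2 | 3 | 4 |
|---|---|---|---|---|
| $\beta_p$ | 2 | 4 | 22/3 | 40/3 |
| $\kappa_p$ | 1 | 1 | 4/3 | 2 |

### 6.1. Properties of the coefficients

**Lemma 7.** *(Monotonicity and growth)*
*The sequences $(\gamma_j)_{j\ge0}$ and $(\sigma_j)_{j\ge2}$ are positive and non-increasing. Moreover, $\beta_p\ge2p$ for all $p$, and $\kappa_p\ge25p^2/96$ for $p\ge8$.*

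*Proof.* Since $\gamma(w)=\int_0^1(1-w)^{-u}\,du$,

$$\gamma_j=\int_0^1\prod_{i=0}^{j-1}\frac{u+i}{1+i}\,du .$$

Each factor lies in $[u,1]$. Thus $\gamma_j$ is non-increasing and $\gamma_j\ge1/(j+1)\ge2^{-j}$, which gives $\beta_p\ge2p$.

Next, $\sigma=g-wg'$ for $g(w)=w/\ell(w)=\int_0^1(1-w)^u\,du$. For $j\ge2$ this yields

$$\sigma_j=(j-1)\int_0^1q_j\,du,\qquad q_j(u)=\frac{u(1-u)(2-u)\cdots(j-1-u)}{j!}.$$

From $q_{j+1}=q_j\,(j-u)/(j+1)$ we obtain $(j+1)\sigma_{j+1}\ge j\sigma_j$ and

$$(j+1)(\sigma_j-\sigma_{j+1})=\int_0^1(ju-1)\,q_j\,du .$$

Write $q_j=u(1-u)^{j-1}\phi(u)$. The function $\phi$ is positive and non-decreasing on $(0,1)$. The last integral is therefore at least

$$\phi(1/j)\int_0^1(ju-1)\,u(1-u)^{j-1}du=\phi(1/j)\,\frac{j-2}{j(j+1)(j+2)}\ge0 .$$

Since $\sigma_7>1/15$, we get $\kappa_8\ge1+252/15>25\cdot8^2/96$. For $j\ge8$,

$$\kappa_{j+1}-\kappa_j=2^j\sigma_j\ge\frac{7\cdot2^j}{15j}\ge j\ge\frac{25(2j+1)}{96},$$

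and induction completes the proof. □

### 6.2. The scalar equation

**Lemma 8.** *(Stability triangle)*
*Let $p$ satisfy (8), and let $c,\mu>0$ with $\beta_pc+\kappa_p\mu<4$. Then all roots of the monic polynomial*

$$\chi(\zeta)=\zeta^p\left[\zeta w^2+c\,w\Gamma_p(w)+\mu\,S_p(w)\right],\qquad w=1-1/\zeta,$$

*lie in $|\zeta|<1$. On the closure of this triangle they lie in $|\zeta|\le1$.*

*Proof.* Take $(c,\mu)=(h,h^2)$ and let $h\to0$. Then $\chi\to\zeta^{p-1}(\zeta-1)^2$ and $h^{-2}\chi(1+h\lambda)\to\lambda^2+\lambda+1$ locally uniformly. Hence $p-1$ roots tend to zero, and the other two equal $1+h\lambda_\pm+o(h)$ with $\operatorname{Re}\lambda_\pm<0$. The claim thus holds at some point of the open triangle.

The triangle is connected and the roots depend continuously on $(c,\mu)$. It therefore suffices to exclude roots $\zeta=e^{i\theta}$, $0\le\theta\le\pi$, for the open triangle. Put $r=|w|=2\sin(\theta/2)$. Since $\zeta w^2=-r^2$, such a root satisfies

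$$c\,w\Gamma_p(w)+\mu\,S_p(w)=r^2. \tag{9}$$

For $\theta=0$ this reads $\mu=0$, and for $\theta=\pi$ it reads $\beta_pc+\kappa_p\mu=4$. Both are false. Assume now that $0<\theta<\pi$, so that $\arg w=(\pi-\theta)/2$ and $\operatorname{Im}w>0$.

*Case $p\le4$.* Put $y=r^2$, so that $w^2=y(w-1)$. For $p=1,2,3,4$, the ratio $\operatorname{Im}(w\Gamma_p)/\operatorname{Im}w$ equals

$$1,\qquad 1+\frac y2,\qquad 1+\frac y{12}+\frac{5y^2}{12},\qquad 1+\frac y{12}-\frac{y^2}3+\frac{3y^3}8 .$$

All four expressions are positive. The ratio $\operatorname{Im}S_p/\operatorname{Im}w$ equals $0$, $0$, $y/12$ and $y^2/12$. The left side of (9) therefore has positive imaginary part, which is impossible.

*Case $p\ge8$ and $r\ge r_0:=4/p$.* The functions $\Gamma_p(r)/r$ and $S_p(r)/r^2$ are convex for $r>0$. At $r=2$ they equal $\beta_p/4$ and $\kappa_p/4$. Since $r_0\le1/2$, Lemma 7 gives

$$\frac{\Gamma_p(r_0)}{r_0}\le\frac p2\le\frac{\beta_p}4,\qquad \frac{S_p(r_0)}{r_0^2}\le\frac{25}{24}\cdot\frac{p^2}{16}\le\frac{\kappa_p}4 .$$

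By convexity, the bounds $\beta_p/4$ and $\kappa_p/4$ hold throughout $[r_0,2]$. The left side of (9) thus has modulus at most $r^2(\beta_pc+\kappa_p\mu)/4<r^2$.

*Case $p\ge8$ and $r<r_0$.* Put $\delta=\arcsin r$. From $\arcsin u\le\pi u/3$ on $[0,1/2]$ we obtain

$$\delta\le\frac\pi6,\qquad \delta\le\frac{\pi\theta}3,\qquad \theta\le\frac{4\pi}{3p}.$$

If $a_0>0$ and $a_0\ge a_1\ge\dots\ge0$, then

$$(1-w)\sum_{j\ge0}a_jw^j=a_0-\sum_{j\ge1}(a_{j-1}-a_j)w^j$$

lies within distance $a_0r$ of $a_0$. Since $1-w=e^{-i\theta}$, the sum $\sum_ja_jw^j$ is non-zero and has an argument within $\delta$ of $\theta$.

Applied to $\Gamma_p$, this shows that $w\Gamma_p(w)$ has an argument within $\delta$ of $(\pi+\theta)/2$. Its imaginary part is positive.

Apply it next to the sum in $\sigma(w)-S_p(w)=w^p\sum_j\sigma_{p+j}w^j$. Because $4$ divides $p$, this remainder has an argument within $\delta$ of $-(p/2-1)\theta$. That argument is at most $-3\theta+\delta<0$ and at least $-2\pi/3-\pi/6>-\pi$. The remainder thus has negative imaginary part. Since $\sigma(w)=r^2/\theta^2$ is real, $\operatorname{Im}S_p(w)>0$. Again (9) is impossible. □

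### 6.3. Stability theorem for semi-definite damping and stiffness

Undamped or rigid-body modes can produce eigenvalues on the unit circle for every $h$. For semi-definite matrices we therefore take $\Delta t_{\rm crit}$ to be the threshold beyond which an eigenvalue leaves the closed unit disc. This is the quantity computed in [3]. Part (a) below shows that it equals $\tau$ in the definite case.

**Theorem 2.** *(Stability time step for arbitrary symmetric semi-definite damping)*
*Let $M\succ0$, $C\succeq0$ and $K\succeq0$ be real symmetric $m\times m$ matrices, and apply the scheme (4) with $p$ as in (8).*

(a) *All eigenvalues of the amplification matrix lie in $|\zeta|\le1$ if and only if*

$$G(h):=4M-\beta_phC-\kappa_ph^2K\succeq0 .$$

*If $C,K\succ0$, they all lie in $|\zeta|<1$ if and only if $G(h)\succ0$.*

(b) *Let $\nu_1\le\dots\le\nu_m$ be the $m$ largest eigenvalues of*

$$W=\begin{pmatrix}\frac{\beta_p}4M^{-1/2}CM^{-1/2}&\frac{\sqrt{\kappa_p}}2M^{-1/2}K^{1/2}\\[3pt] \frac{\sqrt{\kappa_p}}2K^{1/2}M^{-1/2}&0\end{pmatrix}.$$

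*Then $\Delta t^{FOM}_{\rm crit}=1/\nu_m$, with $1/0=\infty$.*

(c) *For any basis $V\in\mathbb R^{m\times k}$, the corresponding numbers of the ROM satisfy $\nu_i\le\tilde\nu_i\le\nu_{m-k+i}$ for $1\le i\le k$. In particular,*

$$\Delta t^{FOM}_{\rm crit}\le\Delta t^{ROM}_{\rm crit}\le1/\nu_k .$$

*Proof.* (a) Let $\zeta$ be an eigenvalue, and let $v$ be a kernel vector of the characteristic matrix with $v^*Mv=1$. Then $\zeta$ is a root of the polynomial in Lemma 8, with $c=h\,v^*Cv$ and $\mu=h^2v^*Kv$. This proves both sufficiency statements.

For real $\zeta\le-1$ and $w=1-1/\zeta$, the matrix

$$\zeta w^2M+h\,w\Gamma_p(w)\,C+h^2S_p(w)K$$

is real and symmetric. It equals $-G(h)$ at $\zeta=-1$ and is negative definite as $\zeta\to-\infty$. If $G(h)$ has a negative eigenvalue, this matrix is therefore singular for some $\zeta<-1$. If $G(h)$ is singular, then $-1$ is an eigenvalue. This proves both necessity statements.

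(b) For $\nu>0$, the Schur complement of the lower right block of $\nu I-W$ is $\frac\nu4M^{-1/2}G(1/\nu)M^{-1/2}$. The number of eigenvalues of $W$ above $\nu$ thus equals the number of negative eigenvalues of $G(1/\nu)$. Also, $\nu_1\ge0$, because $W$ has a zero principal block of size $m$. Hence $G(h)\succeq0$ exactly when $h\le1/\nu_m$.

(c) Passing from $G(1/\nu)$ to $V^TG(1/\nu)V$ cannot raise the number of negative eigenvalues, and lowers it by at most $m-k$. This holds for every $\nu>0$, so the count in (b) gives the interlacing inequalities. □

For $p=1$ and $C=a_1M+a_2K$ with $a_1,a_2\ge0$, part (a) becomes

$$2h(a_1+a_2\mu_{\max})+h^2\mu_{\max}\le4,$$

where $\mu_{\max}$ is the largest eigenvalue of $M^{-1}K$. Solving for $h$ recovers the formula of [3]. The constants $\beta_p$ and $\kappa_p$ grow exponentially, so the schemes with large $p$ mainly show that the inheritance property imposes no order barrier.

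### 6.4. Two examples

*a. Matrix-valued factors.* In the central difference method, replace $K$ by $\hat K=K+\varepsilon h^2KM^{-1}K$. With the stage $Mz^n=h^2Kx^n$, this is a scheme with $s=2$. For $\varepsilon>0$, Theorem 2(a) and a Schur complement show that a real system is stable at step $h$ exactly when

$$\begin{pmatrix}4M-2hC-h^2K&-\varepsilon h^2K\\-\varepsilon h^2K&\varepsilon M\end{pmatrix}\succ0 .$$

This is a Hermitian factor of size two at $\zeta=-1$, so the scheme has the inheritance property.

Now let $\varepsilon=-1/12$. For an oscillator $(1,c,\mu)$ with $\mu\le6$, Theorem 2(a) shows that $\tau\ge1$ if and only if $2c+\mu-\mu^2/12\le4$. Thus

$$M=I,\qquad C=\operatorname{diag}\left(\tfrac{37}{24},\tfrac{13}{24}\right),\qquad K=\operatorname{diag}(1,5)$$

has $\tau\ge1$. Its ROM with $V=(1,1)^T/\sqrt2$ is $(1,25/24,3)$, which has $\tau<1$. Yet at the critical step of any real system, either $\hat K$ or $4M-2hC-h^2\hat K$ is singular, so $1$ or $-1$ is an eigenvalue. The necessary condition in Corollary 1 is therefore not sufficient for multistage schemes.

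*b. Symmetry cannot be dropped.* Let

$$M=K=I,\qquad C=\begin{pmatrix}0&1&0\\-1&0&1\\0&-1&1\end{pmatrix},$$

so that $C+C^T\succeq0$. Suppose that $(\lambda^2I+\lambda C+I)v=0$ with $\operatorname{Re}\lambda\ge0$ and $v\ne0$. Then $\lambda\ne0$ and $\operatorname{Re}(\lambda+1/\lambda)\|v\|^2+|v_3|^2=0$. Hence $v_3=0$, and the third and second rows give $v_2=v_1=0$, a contradiction.

The central difference eigenvalues $1+h\lambda+o(h)$ of this FOM thus lie inside the unit circle for small $h$. For the ROM on the first two coordinates, the product of the eigenvalues is $\det(I-hV^TCV)=1+h^2$. That ROM is unstable for every $h>0$.

## 7. LOSS OF TIME STEP WITH RUNGE–KUTTA METHODS

Apply a consistent explicit Runge–Kutta method, with stability polynomial $R(z)=1+z+\cdots$, to the first-order form of (2). For a real system $X$, the roots $\lambda_j$ of $\det(\lambda^2M+\lambda C+K)$ have negative real part. The amplification matrix has the eigenvalues $R(h\lambda_j)$.

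For $|z|=1$ and $\operatorname{Re}z<0$, let $b(z)\in(0,\infty)$ be the first $b>0$ with $|R(bz)|=1$. Then

$$\tau(X)=\min_j\frac{b(\lambda_j/|\lambda_j|)}{|\lambda_j|}, \tag{10}$$

and in particular the method is admissible.

**Corollary 3.** *No consistent explicit Runge–Kutta method has the inheritance property.*

*Proof.* Consider the oscillator with roots $z$ and $\bar z$. At its critical step, its only eigenvalues on the unit circle are $R(b(z)z)$ and the conjugate of this number. The points $b(z)z$ are distinct, and $R$ takes each value only finitely often. No finite set as in Corollary 1 can therefore exist. □

To measure the loss, put $\rho(X)=\max_j|\lambda_j|$, $b_-=\inf b$ and $b_+=\sup b<\infty$. One has $b_->0$ whenever the stability region contains a left half-disc centred at the origin, as it does for the classical third- and fourth-order methods [15].

**Theorem 3.** *(Sharp growth of the spectral radius)*
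*Over all real symmetric positive definite systems $X$ of size $m$ and all real bases $V$,*

$$\sup\frac{\rho(V^TXV)}{\rho(X)}=\cot\frac{\pi}{4m}. \tag{11}$$

*For a consistent explicit Runge–Kutta method with $b_->0$, it follows that over the same class*

$$\frac{b_-}{b_+}\tan\frac\pi{4m}\ \le\ \inf\frac{\Delta t^{ROM}_{\rm crit}}{\Delta t^{FOM}_{\rm crit}}\ \le\ \frac{b_+}{b_-}\tan\frac\pi{4m}. \tag{12}$$

*Proof.* By congruence we may take $M=I$. Write $\rho=\rho(X)$, and let $\omega_0^2$ be the largest eigenvalue of $K$. We first show that

$$\omega_0\le\rho\cot\frac\pi{4m}. \tag{13}$$

This is clear if $\omega_0\le\rho$, so assume $\omega_0>\rho$. Factor $\det(\lambda^2I+\lambda C+K)$ into $m$ real quadratics $\lambda^2+c_j\lambda+\mu_j$. Their coefficients satisfy $0<c_j\le2\rho$ and $0<\mu_j\le\rho^2$.

For $\omega>\omega_0$, let $\eta_j>0$ be the eigenvalues of $\omega(\omega^2I-K)^{-1/2}C(\omega^2I-K)^{-1/2}$. Setting $\lambda=i\omega$ gives

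$$\det(\omega^2I-K)\prod_j(1-i\eta_j)=\prod_j(\omega^2-\mu_j-i\omega c_j).$$

Compare the continuous arguments of the two sides, normalized to vanish as $\omega\to\infty$:

$$\sum_j\arctan\eta_j=\sum_j\arctan\frac{\omega c_j}{\omega^2-\mu_j}\le m\arctan\frac{2\omega\rho}{\omega^2-\rho^2}=2m\arctan\frac\rho\omega .$$

As $\omega\downarrow\omega_0$, the largest $\eta_j$ tends to infinity because $C\succ0$. Hence $\pi/2\le2m\arctan(\rho/\omega_0)$, which is (13).

Any root $\lambda$ of the ROM satisfies $\lambda^2+\lambda\,v^*Cv+v^*Kv=0$ for some unit vector $v\in\mathbb C^m$. If $\lambda$ is not real, then $|\lambda|^2=v^*Kv\le\omega_0^2$. If $\lambda$ is real, then $\lambda<0$ and $\lambda^2I+\lambda C+K$ is not positive definite. This matrix becomes positive definite as $\lambda\to-\infty$, so the FOM has a real root not exceeding $\lambda$, and $|\lambda|\le\rho$. This proves the upper bound in (11).

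For sharpness, put $\theta_j=(2j-1)\pi/(4m)$ for $1\le j\le m$, and let

$$K=\operatorname{diag}(\cot^2\theta_j),\qquad C=gg^T,\qquad g_j=\frac1{\sqrt m\,\sin\theta_j}.$$

The monic polynomial $E(\lambda)=\frac12\left[(\lambda+1)^{2m}+(\lambda-1)^{2m}\right]$ has the simple roots $\pm i\cot\theta_j$, so it equals $\det(\lambda^2I+K)$. With $q=\left(\frac{\lambda+1}{\lambda-1}\right)^{2m}$ we have $(\lambda+1)^{2m}/E=2-2/(1+q)$. At each root of $E$, its residue is $-2/q'=(1-\lambda^2)/(2m)=g_j^2/2$. Therefore

$$\frac{(\lambda+1)^{2m}}{E(\lambda)}=1+\sum_j\frac{\lambda g_j^2}{\lambda^2+\cot^2\theta_j}=\frac{\det(\lambda^2I+\lambda C+K)}{E(\lambda)} .$$

All roots of this FOM equal $-1$. For $V=e_1$, the two roots of the ROM have product $\cot^2\theta_1$, so one of them has modulus at least $\cot(\pi/4m)$. Replacing $C$ by $C+\varepsilon I$ and letting $\varepsilon\downarrow0$ proves (11).

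Finally, (10) gives $b_-/\rho(X)\le\tau(X)\le b_+/\rho(X)$ for every real system. Together with (11), this yields (12). □

The extremal ROM retains a single undamped vibration mode of the FOM. The loss can therefore occur even for a modal basis.

## 8. CONCLUSIONS

For symmetric positive definite systems, an admissible linear scheme passes its critical time step on to every Galerkin ROM exactly when that step is determined by finitely many Hermitian factors. The central difference method has this property, as do the explicit schemes (4) of orders 2, 3 and all multiples of 4. For these schemes the result extends to semi-definite damping and stiffness, and the critical time step follows from one symmetric eigenvalue problem. This confirms the extension suggested in [3] for symmetric positive semi-definite damping, while Section 6.4 shows that gyroscopic terms can invalidate it.

Consistent explicit Runge–Kutta methods never have the property. With the classical third- and fourth-order methods, the critical time step of a ROM can be smaller than that of its FOM by a factor of order $m$, so it should be computed from the reduced matrices.

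Like those of [3], all results concern linearized equations and a constant time step. Theorem 2(a) and (b) also give the exact step of any hyper-reduced model whose matrices satisfy the same symmetry and definiteness assumptions. The comparison with the FOM has been proved only for Galerkin projection.
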